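# Monte Carlo Can Outperform Randomized Quasi-Monte Carlo in Adam-Based Deep Learning for Linear Kolmogorov Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Fu and Wang proved a better generalization bound for randomized quasi-Monte Carlo (RQMC) than for Monte Carlo (MC) sampling when a linear Kolmogorov equation is solved by empirical risk minimization. They left open the case of the Adam optimizer. We show that the advantage does not extend to the long-run error of Adam.

We train a fixed swish network without weight decay, with small decaying learning rates and a new batch of $n$ points at each step. The batch size is large, and training starts near a nondegenerate minimizer. Consider a heat equation whose initial function is a polynomial of even degree $p$ with positive leading form. With high probability, scrambled Sobol' batches give an error floor of exact order $s_n^4/(s_n+\varepsilon)^2$, where $s_n=(\log n)^{p/2-1}/n$ and $\varepsilon$ is Adam's regularization parameter. The MC floor is $O(n^{-2})$. Thus, for $\varepsilon\le1/n$, the RQMC floor is at least a constant times $(\log n)^{p-2}$ times the MC floor. For a one-dimensional Black–Scholes example the factor exceeds every power of $\log n$. We also construct a degenerate heat equation for which, for every $\varepsilon>0$, the MC floor is zero and the RQMC floor is positive.

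## 1. Introduction

The solution of a linear Kolmogorov partial differential equation (PDE) is a conditional expectation. It can therefore be learned on a whole cube by fitting a neural network to simulated data, as proposed by Beck et al. [1]. The user is free to choose how these data are sampled.

Quasi-Monte Carlo points are a natural choice. Mishra and Rusch [13] used them to learn smooth maps. Fu and Wang [8] analyzed them for the Deep Ritz method, and Ouyang et al. [14] did so for nonlinear PDEs. Buchholz et al. [3] and Liu and Owen [10] showed that the smaller variance of randomized quasi-Monte Carlo (RQMC) gradients improves the error bounds of stochastic gradient and quasi-Newton methods.

For Kolmogorov PDEs with affine coefficients and smooth data, Xiao, Fu and Wang [21] bounded the mean generalization error of empirical risk minimization (ERM). Their bound is $O(n^{-1+\delta})$ for scrambled nets and $O(n^{-1/2+\delta})$ for Monte Carlo (MC), for every $\delta>0$. Their experiments use an Adam-type optimizer with a new batch at each step, and they name the gap between ERM and such optimizers as an open issue.

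Adam [9] need not converge to a minimizer [18]. Dereich and Jentzen [5] introduced the vector field that governs its long-run behavior; see also [6]. For bounded i.i.d. data in batches of size $n$, Adam ends within $O(1/n)$ of the minimizer of a quadratic problem [5], and of a strongly convex problem if the iterates stay bounded [4]. For quadratic problems with two-point data, convergence to the minimizer for all batch sizes is equivalent to symmetry of the data [4].

These results might suggest that RQMC also reduces the bias of Adam. Its error is smaller, and for smooth integrands there are results on asymptotic normality [11] and small skewness [17].

In this paper we prove that RQMC can increase the bias. Heuristically, for small $\varepsilon$ the bias is the size of the gradient noise times its skewness. For MC both factors are $O(n^{-1/2})$. For the Kolmogorov problems considered here, the RQMC noise has size $s_n=n^{-1+o(1)}$. However, it comes mainly from the few points farthest out in the Gaussian tails, so its skewness does not tend to zero. Since $ns_n$ can be unbounded, RQMC can lose.

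Our main result, Theorem 3.1, gives matching lower and upper bounds for the time-averaged gradient along bounded RQMC-based Adam trajectories. It covers a class of heat and Black–Scholes equations, every swish architecture, all $\beta_1^2<\beta_2<1$ and all $\varepsilon>0$, and it needs no convexity. Its key ingredient is a sign inequality for the limit law of the quadrature error. We compare it with an MC bound of the type found in [4, 5], which we prove in the nonconvex and unbounded setting needed here. We are not aware of an earlier lower bound for Adam with RQMC batches, or of an earlier proof that such batches can be worse than i.i.d. ones.

The results do not contradict the ERM theorems of [21]. Nor do they contradict its experiments, which use finitely many steps, weight decay and batch normalization.

Section 2 describes the framework and the Adam vector field. Section 3 bounds the error floors of the two sampling methods. Section 4 gives examples, including one in which MC converges to the best network and RQMC does not. Section 5 concludes, and two proofs are placed in the appendices.

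## 2. Preliminaries

### 2.1. Deep learning framework for linear Kolmogorov PDEs

We approximate $u(T,\cdot)$ on $[a,b]^d$, where
$$\partial_tu=\tfrac12\operatorname{tr}\big(\sigma(x)\sigma(x)^{\top}\nabla^2u\big)+\mu(x)\cdot\nabla u,\qquad u(0,\cdot)=\varphi .$$
Let $(U',U'')$ be uniform on $(0,1)^d\times(0,1)^d$. Put $X=a+(b-a)U'$ and $Z=\Phi^{-1}(U'')$ componentwise, where $\Phi$ is the standard normal distribution function. In both cases below, the label $Y$ satisfies $\mathbb E[Y\mid X]=u(T,X)$. Both cases fall under Assumption 3.1 of [21].

**Assumption 2.1.** One of the following holds.

**(H)** We have $\mu=0$, $\sigma\equiv\bar\sigma\in\mathbb R^{d\times d}$ and $Y=\varphi(X+\sqrt T\bar\sigma Z)$. The function $\varphi-\varphi^\circ$ is a polynomial of even degree $p\ge2$ with leading homogeneous form $\varphi_p$. Here $\varphi^\circ$ is smooth, has polynomially growing derivatives, and satisfies $\varphi^\circ(x+\bar\sigma z)=\varphi^\circ(x)$ for all $x,z$. The numbers $\varphi_p(\bar\sigma e_i)$, $1\le i\le d$, are nonnegative and not all zero. We put
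$$s_n=n^{-1}(\log n)^{p/2-1}.$$

**(BS)** We have $d=1$, $\mu(x)=\bar\mu x$, $\sigma(x)=\bar\sigma x$ with $\bar\sigma>0$, and $Y=\varphi\big(Xe^{(\bar\mu-\bar\sigma^2/2)T+\bar\sigma\sqrt TZ}\big)$. The function $\varphi$ is a polynomial of degree $p\ge1$ with positive leading coefficient, and $0<a<b\le(1+\delta_0)a$. With $\kappa=p\bar\sigma\sqrt T$, we put
$$s_n=n^{-1}(\log n)^{-1/2}e^{\kappa\sqrt{2\log n}}.$$

The number $\delta_0>0$ is fixed in the proof of Theorem 3.1. It depends only on $p$, $\kappa$ and the parameters $t,\beta_1,\beta_2$ introduced below. The term $\varphi^\circ$ is needed only in Theorem 4.2.

**Framework 2.1.** Let Assumption 2.1 hold. Let $f_\theta$, $\theta\in\mathbb R^P$, be a feedforward network of fixed architecture with swish activation $\rho(x)=x/(1+e^{-x})$. The coordinate $\theta_1$ is the bias of its affine output layer. Put
$$\Theta_R=[-R,R]^P,\qquad \mathcal L(\theta)=\mathbb E(f_\theta(X)-Y)^2 .$$
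A batch $\omega$ consists of $n$ points, each uniform on $(0,1)^{2d}$. It gives data $(x_i,y_i)$ and the unbiased gradient
$$G(\theta,\omega)=\frac2n\sum_{i=1}^n(f_\theta(x_i)-y_i)\nabla_\theta f_\theta(x_i).$$
Let $\omega_1,\omega_2,\dots$ be i.i.d. batches, let $0\le\beta_1<\sqrt{\beta_2}<1$, and let $\varepsilon>0$. Starting from $\theta^0\in\Theta_R$ and $\mathbf m^0=\mathbf v^0=0$, Adam computes, componentwise,
$$G^k=G(\theta^{k-1},\omega_k),\quad \mathbf m^k=\beta_1\mathbf m^{k-1}+(1-\beta_1)G^k,\quad \mathbf v^k=\beta_2\mathbf v^{k-1}+(1-\beta_2)(G^k)^2,$$
$$\theta^k=\theta^{k-1}-\gamma_k\frac{\mathbf m^k/(1-\beta_1^k)}{\varepsilon+\sqrt{\mathbf v^k/(1-\beta_2^k)}}.$$
The learning rates are deterministic. They satisfy $\sum_k\gamma_k=\infty$ and $0<\gamma_k\le\gamma k^{-\alpha}$, with $\gamma\in(0,1]$ and $\alpha\in(1/2,1]$.

For $B\subset\mathbb R^P$, let $\Omega(B)$ be the event that $\theta^k\in B$ for all $k$. Time averages are denoted by
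$$\langle F\rangle_N=\sum_{k=1}^N\gamma_kF(\theta^{k-1})\Big/\sum_{k=1}^N\gamma_k .$$
The positive constants $c,C,n_0$ may change from line to line. They never depend on $n$, $\varepsilon$, $\theta^0$ or the learning rates. Constants $C_{n,\varepsilon}$ may also depend on $n$, $\varepsilon$ and $\alpha$.

### 2.2. Randomized quasi-Monte Carlo methods

An *MC batch* consists of independent points. For an *RQMC batch*, fix a $(t,2d)$-sequence in base $2$ whose coordinates are $(0,1)$-sequences, such as the Sobol' sequence. Take its first $n=2^m$ points and apply nested uniform scrambling [15]. In each coordinate the batch then consists, up to order, of independent uniform points, one in each interval $[(k-1)/n,k/n)$.

Write $Q_nF$ for the batch average of $F$ and $IF$ for its integral. Owen [16] proved that
$$\operatorname{Var}Q_nF\le2^t3^{2d}\|F\|_{L^2}^2/n\qquad(F\in L^2).$$

On $L^2(0,1)$, let $E_j$ average over the dyadic intervals of length $2^{-j}$. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$. For $\mathbf j\in\mathbb N_0^{2d}$, let $\Delta_{\mathbf j}$ be the tensor product of these orthogonal projections, and let $|\mathbf j|=\sum_i j_i$. The net integrates $\Delta_{\mathbf j}F$ exactly when $|\mathbf j|\le m-t$. Hence
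$$\operatorname{Var}Q_nF\le\frac{2^t3^{2d}}n\sum_{|\mathbf j|>m-t}\|\Delta_{\mathbf j}F\|_{L^2}^2.\tag{2.1}$$

### 2.3. Analysis of the long-run error

For a real sequence $x=(x_k)_{k\ge0}$, define
$$M(x)=(1-\beta_1)\sum_k\beta_1^kx_k,\qquad \|x\|^2=(1-\beta_2)\sum_k\beta_2^kx_k^2,\qquad A_\varepsilon(x)=\frac{M(x)}{\varepsilon+\|x\|}.$$
We work in the Hilbert space $\{\|x\|<\infty\}$. Since $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives $|M(x)|\le K\|x\|$ with $K=K(\beta_1,\beta_2)$.

For a square-integrable random variable $G$, let $\mathcal A_\varepsilon(G)=\mathbb EA_\varepsilon(x)$, where the $x_k$ are independent copies of $G$. Note that $\mathcal A_\varepsilon(sG)=\mathcal A_{\varepsilon/s}(G)$ for $s>0$. Up to sign, the Adam vector field of [5] is
$$V_j(\theta)=\mathcal A_\varepsilon\big(G_j(\theta,\omega)\big),\qquad1\le j\le P.$$

**Lemma 2.1.** *The following hold with $C=C(\beta_1,\beta_2)$.*

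*(i) We have $|A_\varepsilon|\le K$ and $|A_\varepsilon(x)-A_\varepsilon(x')|\le2K\|x-x'\|/(\varepsilon+\|x\|)$.*

*(ii) The map $A_\varepsilon$ is $C^1$. For $x\neq0$ and $r=2,3,4$, we have $\|D^rA_\varepsilon(x)\|\le C\|x\|^{2-r}(\varepsilon+\|x\|)^{-2}$.*

*(iii) Let the $x_i$ be independent with $\mathbb P(|x_i|\le\delta)\le\beta_2^2/2$. Let $x^{(k)}$ be $x$ with its $k$-th entry set to zero. Then $\mathbb E\|x^{(k)}\|^{-4}\le C\delta^{-4}$.*

*(iv) If $\mathbb EG=g$, then $\big|\mathcal A_\varepsilon(G)-g/(\varepsilon+|g|)\big|\le C\operatorname{Var}(G)/(\varepsilon+|g|)^2$.*

**Proof.** Part (i) follows from $|M(x)|\le K\|x\|$ and the triangle inequality applied to $x/(\varepsilon+\|x\|)-x'/(\varepsilon+\|x'\|)$.

For $1\le r\le4$, the chain rule bounds the $r$-th derivative of $(\varepsilon+\|x\|)^{-1}$ by
$$C\sum_{i=1}^r(\varepsilon+\|x\|)^{-i-1}\|x\|^{i-r}\le C\|x\|^{1-r}(\varepsilon+\|x\|)^{-2}.$$
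The product rule gives the bounds in (ii). It also shows that $DA_\varepsilon(x)\to M/\varepsilon$ as $x\to0$.

For (iii), let $J$ be the least index other than $k$ with $|x_J|>\delta$. Then $\mathbb P(J\ge i)\le(\beta_2^2/2)^{i-1}$ and $\|x^{(k)}\|^{-4}\le C\delta^{-4}\beta_2^{-2J}$. Summing over the values of $J$ gives the claim.

For (iv), let $\bar x=(g,g,\dots)$. Then
$$|A_\varepsilon(x)-A_\varepsilon(\bar x)-DA_\varepsilon(\bar x)(x-\bar x)|\le C\|x-\bar x\|^2/(\varepsilon+|g|)^2 .$$
This follows from (ii) if $\|x-\bar x\|\le(\varepsilon+|g|)/2$, and from (i) otherwise. Now take expectations. $\square$

We will combine (iii) with the inequality $\varepsilon+\|x\|\ge(1+\varepsilon)\min(1,\|x\|)$.

Call $\theta^*$ a *nondegenerate minimizer* if it lies in the interior of $\Theta_R$, $\nabla\mathcal L(\theta^*)=0$, and $\nabla^2\mathcal L(\theta^*)$ is positive definite. Put
$$\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*).$$
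If $\theta^*$ minimizes $\mathcal L$ on $\Theta_R$, this is the generalization error of [21]. In every case it differs from the overall error $\mathbb E(f_\theta(X)-u(T,X))^2$ by a constant. We call $\limsup_k\mathcal E(\theta^k)$ the *error floor*.

On every sufficiently small closed ball $B\subset\Theta_R$ centered at $\theta^*$,
$$\mathcal E(\theta)\asymp|\nabla\mathcal L(\theta)|^2\asymp|\theta-\theta^*|^2.\tag{2.2}$$
For such a ball, put $h_B=\min_{\partial B}\mathcal E$ and $B_0=\{\theta\in B:\mathcal E(\theta)\le h_B/4\}$.

**Lemma 2.2.** *Under Framework 2.1, the following hold for either sampling method.*

*(i) For every $\Psi\in C^2(\mathbb R^P)$, we have $\langle\nabla\Psi\cdot V\rangle_N\to0$ almost surely on $\Omega(\Theta_R)$.*

*(ii) Let $0<h\le h_B/4$ and $\theta^0\in B_0$. Suppose that $\nabla\mathcal L\cdot V>0$ on $\{\theta\in B:\mathcal E(\theta)\ge h\}$. Then $\mathbb P(\Omega(B))\ge1-C_{n,\varepsilon}\gamma$, and $\limsup_k\mathcal E(\theta^k)\le h$ almost surely on $\Omega(B)$.*

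This is a form of the averaging principle in [5, 6]. Appendix B gives a direct proof.

## 3. Main Results

The error floors will be expressed through
$$r_n^{\rm RQMC}=\frac{s_n^2}{s_n+\varepsilon},\qquad r_n^{\rm MC}=\frac1{n(1+\varepsilon\sqrt n)}.$$

### 3.1. RQMC-based error floor

Let $\upsilon_1,\upsilon_2,\dots$ be independent and uniform on $(0,1)$. Define
$$H_k=\log\frac k{k-\upsilon_k},\qquad W=\sum_{k\ge1}(H_k-\mathbb EH_k).\tag{3.1}$$
The series converges in $L^2$. A *tail sum* is a nonempty finite sum $S=\sum_ic_iW_i$, where $c_i>0$ and the $W_i$ are independent copies of $W$. We write $\mathcal W$ for the $L^2$-Wasserstein distance between the laws of two random variables.

The first lemma identifies the gradient noise of the output bias.

**Lemma 3.1.** *For RQMC batches, $\operatorname{Var}G_j(\theta,\omega)\le Cs_n^2$ for all $j$, all $\theta\in\Theta_R$ and $n\ge n_0$. Put*
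$$\xi_n(\theta)=\big(\partial_1\mathcal L(\theta)-G_1(\theta,\omega)\big)/s_n .$$
*In case (H), there is a tail sum $S$ with $\sup_{\Theta_R}\mathcal W(\xi_n(\theta),S)\to0$. In case (BS), there are $c_*>0$ and $C_*=C_*(p,\kappa,t)$ such that*
$$\limsup_n\sup_{\Theta_R}\mathcal W(\xi_n(\theta)/c_*,W)\le C_*(b/a)^{p-1}(b/a-1).\tag{3.2}$$

**Proof.** *Step 1: one variable.* Let $F\in C^1(0,1)$ satisfy $|F'(u)|\le\ell(\hat u)/\hat u$, where $\hat u=\min(u,1-u)$. Assume that $\ell:(0,1]\to(0,\infty)$ is continuous and slowly varying at $0$. Potter's bound [2, Theorem 1.5.6] states that
$$\ell(yu)\le C\ell(u)\max(y,1/y)^{1/4}\qquad(u,\,yu\in(0,1]).$$
For $N$ even, $1\le k\le N/2$ and $\upsilon\in(0,1)$, it gives
$$\Big|F\Big(\frac{k-\upsilon}N\Big)-F\Big(\frac kN\Big)\Big|\le\int_{k-\upsilon}^k\ell(y/N)\frac{dy}y\le C\ell(1/N)\,k^{-3/4}(1-\upsilon)^{-1/4}.\tag{3.3}$$
The same holds for $F(1-\cdot)$. The square of $k^{-3/4}(1-\upsilon)^{-1/4}$ is integrable in $\upsilon$ and summable in $k$. Since $\|\Delta_jF\|_{L^2}\le\|F-E_{j-1}F\|_{L^2}$, taking $N=2^{j-1}$ yields
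$$\|\Delta_jF\|_{L^2}^2\le C2^{-j}\ell(2^{-j})^2.\tag{3.4}$$
After enlarging $C$, this also holds for $j=0,1$.

Suppose further that $-uF'(u)/\ell(u)\to c_-$ and $uF'(1-u)/\ell(u)\to c_+$ as $u\to0$. Then the difference in (3.3), divided by $\ell(1/N)$, tends to $c_-\log(k/(k-\upsilon))$. The right endpoint behaves in the same way. Independence of the strata and dominated convergence give
$$\frac n{\ell(1/n)}(Q_n-I)F\longrightarrow c_-W_1+c_+W_2\quad\text{in }\mathcal W.\tag{3.5}$$

For $z=\Phi^{-1}(u)$ and $\hat u\to0$, we have $|z|=\sqrt{2\log(1/\hat u)}+o(1)$ and $\hat u/\Phi'(z)\sim1/|z|$. So we may use the following functions $\ell$, up to constant factors.

- For $F=(\Phi^{-1})^q$ with $q\ge1$, take $\ell(u)=(1+\log(1/u))^{q/2-1}$. If $q$ is even, then $c_-=c_+>0$.
- For $F=e^{\kappa\Phi^{-1}}$, take $\ell(u)=e^{\kappa\sqrt{2\log(1/u)}}(1+\log(1/u))^{-1/2}$. Then $c_-=0$ and $c_+=\kappa/\sqrt2$.

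*Step 2: products.* For $h\in C^d([0,1]^d)$, the Poincaré inequality in each coordinate gives $\|\Delta_{\mathbf j}h\|_{L^2}\le C2^{-|\mathbf j|}\|h\|_{C^d}$. Let $F$ be the product of $h(U')$ and $r$ functions from Step 1, applied to distinct coordinates of $U''$. By (2.1) and (3.4),
$$\operatorname{Var}Q_nF\le\frac{C\|h\|_{C^d}^2}n\sum_{J>m-t}2^{-J}(w*b_1*\dots*b_r)(J),\tag{3.6}$$
where $w(j)=(1+j)^{d-1}2^{-j}$ and $b_i(j)=\ell_i(2^{-j})^2$. For $r=0$ the bound is $O(n^{-3}m^{d-1})=o(s_n^2)$.

*Step 3: case (H).* Each gradient integrand is a finite sum of terms $h(U')Z^{\mathbf q}$ with $|\mathbf q|\le p$. The norms $\|h\|_{C^d}$ are bounded on $\Theta_R$.

Suppose $\mathbf q$ has $r\ge1$ nonzero entries $q_i$. Then $b_i(j)\asymp(1+j)^{q_i-2}$. In each term of $(b_1*\dots*b_r)(J)$ some index is at least $J/r$. Summing over the other indices gives the bound
$$(b_1*\dots*b_r)(J)\le C(1+J)^{|\mathbf q|-r-1}\log^{r-1}(2+J).$$
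Convolution with the exponentially decreasing sequence $w$ preserves this bound. Hence the variance of the term is
$$O\big(n^{-2}m^{|\mathbf q|-r-1}\log^{r-1}m\big).$$
This is always $O(s_n^2)$, and it is $o(s_n^2)$ unless $Z^{\mathbf q}=Z_i^p$ for some $i$.

Now $s_n\xi_n=2(Q_n-I)(Y-f_\theta(X))$. The coefficient of $Z_i^p$ in $Y$ is the constant $T^{p/2}\varphi_p(\bar\sigma e_i)\ge0$. The coordinates are scrambled independently, so (3.5) gives convergence to a tail sum.

*Step 4: case (BS).* Here $Y=\sum_{q\le p}a_qX^qe^{q\kappa Z/p}$ with $a_p>0$. By (3.6) and Potter's bound, the quadrature variance of $h(U')e^{\kappa Z}$ is at most $C(\kappa,t)\|h\|_{C^1}^2s_n^2$. Terms with $q<p$ have variance $o(s_n^2)$. This proves the variance bound.

Split the top term of $Y$ as
$$a_p\mathbb E[X^p]e^{\kappa Z}+a_p(X^p-\mathbb E[X^p])e^{\kappa Z}.$$
By (3.5), the first part contributes the limit $c_*W$ to $\xi_n$, with $c_*=\sqrt2\kappa a_p\mathbb E[X^p]$. As a function of $U'$, the factor $X^p-\mathbb E[X^p]$ has $C^1$ norm at most $2pb^{p-1}(b-a)$. Since $\mathbb E[X^p]\ge a^p$, we obtain (3.2). $\square$

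To treat all admissible $\beta_1,\beta_2$ at once, we need asymmetry of a tail sum at every scale. The next lemma provides it and is proved in Appendix A.

**Lemma 3.2.** *Every tail sum $S$ satisfies $\mathbb E[Se^{-\lambda S^2}]<0$ for all $\lambda>0$.*

It implies that Adam keeps moving when the mean gradient is zero.

**Lemma 3.3.** *Let $S$ be a tail sum. There are $\eta,c,C>0$, depending only on $\beta_1,\beta_2$ and the law of $S$, with the following property. If $\mathbb E\xi=0$ and $\mathcal W(\xi,S)\le\eta$, then for all $\varepsilon>0$ and $g\in\mathbb R$,*
$$\mathcal A_\varepsilon(g-\xi)\ge\frac c{(1+\varepsilon)^2}-\frac{C|g|}{1+\varepsilon}.$$

**Proof.** The variable $S$ has a density. Thus, choosing $\delta$ and then $\eta$ small,
$$\mathbb P(|\xi|\le\delta)\le\mathbb P(|S|\le2\delta)+\eta^2/\delta^2\le\beta_2^2/2.$$
Lemma 2.1(i) and (iii) give $|\mathcal A_\varepsilon(g-\xi)-\mathcal A_\varepsilon(-\xi)|\le C|g|/(1+\varepsilon)$. Since $A_\varepsilon$ is odd, it remains to prove
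$$(1+\varepsilon)^2\mathcal A_\varepsilon(\xi)\le-c\tag{3.7}$$
for sufficiently small $\eta$ and $c$.

Let $x$ be a sequence of independent copies of $S$. By Lemma 3.2, for every $\lambda>0$,
$$\mathbb E\big[M(x)e^{-\lambda\|x\|^2}\big]=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\big[Se^{-\lambda(1-\beta_2)\beta_2^kS^2}\big]\,\mathbb Ee^{-\lambda\|x^{(k)}\|^2}<0.$$
For $\varepsilon\ge0$, the function $v\mapsto(\varepsilon+\sqrt v)^{-1}$ is completely monotone and vanishes at infinity. It is therefore a positive mixture of the functions $e^{-\lambda v}$, $\lambda>0$. We also have $\mathbb EM(x)=0$ and
$$\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda v})\lambda^{-3/2}d\lambda .$$
Fubini's theorem applies because $|M(x)|\le K\|x\|$. It gives
$$\mathbb E\frac{M(x)}{\varepsilon+\|x\|}<0\quad(0\le\varepsilon<\infty),\qquad \mathbb E\big[M(x)\|x\|\big]>0.\tag{3.8}$$

Suppose that (3.7) fails for all $\eta$ and $c$. Then there are centered $\xi_l\to S$ in $\mathcal W$ and $\varepsilon_l\to\varepsilon\in[0,\infty]$ with
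$$\liminf_l(1+\varepsilon_l)^2\mathcal A_{\varepsilon_l}(\xi_l)\ge0.$$
Couple sequences $x^l$ of independent copies of $\xi_l$ with $x$ so that $\mathbb E\|x^l-x\|^2\to0$. If $\varepsilon<\infty$, bounded convergence contradicts the first part of (3.8). If $\varepsilon=\infty$, then $\mathbb EM(x^l)=0$ gives
$$\varepsilon_l^2\mathcal A_{\varepsilon_l}(\xi_l)=-\mathbb E\Big[M(x^l)\|x^l\|\frac{\varepsilon_l}{\varepsilon_l+\|x^l\|}\Big]\longrightarrow-\mathbb E\big[M(x)\|x\|\big]<0,$$
which is again a contradiction. $\square$

**Theorem 3.1.** *Under Framework 2.1 with RQMC batches, there are $c,C,n_0>0$ such that for all $n=2^m\ge n_0$ and all $\varepsilon>0$, almost surely on $\Omega(\Theta_R)$,*
$$c\,r_n^{\rm RQMC}\le\liminf_{N\to\infty}\langle|\partial_1\mathcal L|\rangle_N\le\limsup_{N\to\infty}\langle|\nabla\mathcal L|\rangle_N\le C\,r_n^{\rm RQMC}.$$
*In particular, almost surely on this event, the iterates do not converge to a critical point of $\mathcal L$.*

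**Proof.** Write $s=s_n$ and $r=r_n^{\rm RQMC}$. In case (BS), fix $\delta_0$ so that the right side of (3.2) is less than the number $\eta$ of Lemma 3.3 for $S=W$.

We have $G_1=\partial_1\mathcal L-s\xi_n$. Lemmas 3.1 and 3.3 and the scaling rule for $\mathcal A_\varepsilon$ give, for $n\ge n_0$,
$$V_1(\theta)\ge\frac{cr-C|\partial_1\mathcal L(\theta)|}{s+\varepsilon}\qquad(\theta\in\Theta_R).$$
Lemma 2.2(i) with $\Psi(\theta)=\theta_1$ shows that $\langle V_1\rangle_N\to0$. The lower bound follows.

For the upper bound, fix $j$ and put $g=\partial_j\mathcal L(\theta)$. Lemmas 2.1(iv) and 3.1 give
$$\big|V_j-g/(\varepsilon+|g|)\big|\le C_0s^2/(\varepsilon+|g|)^2.$$
Since $r(\varepsilon+r)\ge3s^2/4$, a fixed multiple $\bar r$ of $r$ satisfies $C_0s^2\le\bar r(\varepsilon+\bar r)/2$. Put $\nu=\bar r/(2(\varepsilon+\bar r))$.

If $|g|\ge\bar r$, then $gV_j\ge g^2/(2(\varepsilon+|g|))\ge\nu|g|$. If $|g|<\bar r$, then
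$$gV_j\ge-\bar r\min(K,C_0s^2/\varepsilon^2)\ge-C\nu\bar r.$$
Here we used that $\nu\ge1/4$ when $\varepsilon\le\bar r$, and that $C_0s^2/\varepsilon^2\le4\nu$ otherwise. Summing over $j$, we obtain
$$\nabla\mathcal L\cdot V\ge\nu\big(|\nabla\mathcal L|-Cr_n^{\rm RQMC}\big)\quad\text{on }\Theta_R.\tag{3.9}$$
Now apply Lemma 2.2(i) with $\Psi=\mathcal L$. $\square$

Note that $\partial_1\mathcal L(\theta)=2\mathbb E[f_\theta(X)-u(T,X)]$. So the lower bound is already visible in the mean of the computed solution over the cube.

### 3.2. MC-based error floor

The order $1/n$ in this subsection is that of [4, 5]. We need it uniformly in $\varepsilon$, for unbounded labels and for a nonconvex risk. We obtain this by Lindeberg's replacement method.

**Lemma 3.4.** *Let $\xi$ be centered with $0<\mathbb E|\xi|^3\le\varrho(\mathbb E\xi^2)^{3/2}<\infty$. Let $G$ be $g$ plus the average of $n$ independent copies of $\xi$, and put $\varsigma^2=\operatorname{Var}G$. There are $c,C,n_0$, depending only on $\varrho,\beta_1,\beta_2$, such that for $n\ge n_0$,*
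$$\operatorname{sgn}(g)\mathcal A_\varepsilon(G)\ge\frac{c|g|}{\varepsilon+\varsigma+|g|}-\frac C{\sqrt n}\frac{\varsigma^2}{(\varepsilon+\varsigma)^2}.\tag{3.10}$$
*If $\xi$ is symmetric, the last term can be omitted. Moreover, a sequence $x$ of independent copies of $G$ satisfies $\mathbb E(\varepsilon+\|x\|)^{-2}\le C(\varepsilon+\varsigma)^{-2}$.*

**Proof.** By scaling and reflection, assume that $\varsigma=1$ and $g\ge0$. Let $Z_0$ be standard normal.

First let the $x_k$ be copies of $g+Z_0$. Conditioning on their absolute values gives
$$\mathcal A_\varepsilon(g+Z_0)=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\frac{|x_k|\tanh(g|x_k|)}{\varepsilon+\|x\|}.$$
Keep only $k=0$ and the event $\{x_0\ge1+g,\ \|x\|^2\le10(1+g^2)\}$, which has probability at least $0.05$. Since $\tanh g\ge g/(1+g)$,
$$\mathcal A_\varepsilon(g+Z_0)\ge cg/(\varepsilon+1+g).\tag{3.11}$$

The Berry–Esseen theorem gives $\mathbb P(|G|\le\delta)\le\delta+2\varrho/\sqrt n$. So for $\delta=\beta_2^2/4$ and large $n$, Lemma 2.1(iii) applies to every independent sequence made of copies of $G$ and of $g+Z_0$. This proves the last assertion.

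Lindeberg's inequality states that
$$|\mathbb EF(G)-\mathbb EF(g+Z_0)|\le C\varrho n^{-1/2}\|F'''\|_\infty .$$
Replace the copies of $G$ by copies of $g+Z_0$ one at a time, conditioning on the other entries. By Lemma 2.1(ii), the third derivative of $A_\varepsilon$ in $x_k$ is bounded by
$$C\beta_2^{3k/2}(1+\varepsilon)^{-2}\big(1+\|x^{(k)}\|^{-4}\big).$$
The same bound holds for the third derivative in $x_k$ of $DA_\varepsilon(x)(1,1,\dots)$. Both $A_\varepsilon$ and $DA_\varepsilon$ are bounded and continuous, so we may sum over all $k$. For $D(g)=\mathcal A_\varepsilon(G)-\mathcal A_\varepsilon(g+Z_0)$ we obtain
$$|D(g)|+|D'(g)|\le Cn^{-1/2}(1+\varepsilon)^{-2}.$$
Together with (3.11), this proves (3.10).

If $\xi$ is symmetric, then $D(0)=0$. Hence
$$|D(g)|\le Cn^{-1/2}\frac{\min(1,g)}{(1+\varepsilon)^2}\le Cn^{-1/2}\frac g{\varepsilon+1+g},$$
which is absorbed by (3.11) for large $n$. $\square$

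**Theorem 3.2.** *Under Framework 2.1 with MC batches, there are $C,n_0>0$ such that for all $n\ge n_0$ and all $\varepsilon>0$, almost surely on $\Omega(\Theta_R)$,*
$$\limsup_{N\to\infty}\langle|\nabla\mathcal L|\rangle_N\le C\,r_n^{\rm MC}.$$

**Proof.** Fix $j$, put $h_\theta=\partial f_\theta/\partial\theta_j$, and let $\xi$ be the centered version of $2h_\theta(X)(f_\theta(X)-Y)$. We first check that Lemma 3.4 applies with one $\varrho$ on all of $\Theta_R$.

Under Assumption 2.1, $\operatorname{Var}(Y\mid X=x)$ is continuous and positive on the cube, and $\mathbb E(|Y|^3\mid X=x)$ is bounded. Thus $\mathbb E\xi^2\ge c\|h_\theta\|_{L^2}^2$ and $\mathbb E|\xi|^3\le C\|h_\theta\|_{L^4}^3$. It suffices to prove $\|h_\theta\|_{L^4}\le C\|h_\theta\|_{L^2}$ on $\Theta_R$.

If this fails, the semianalytic set
$$\{(\theta,y)\in\Theta_R\times(0,1):\|h_\theta\|_{L^2}^4<y\|h_\theta\|_{L^4}^4\}$$
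has a limit point with $y=0$. By the curve selection lemma [12], there is an analytic curve $(\theta(v),y(v))$ that starts at this point and lies in the set for small $v>0$. Analyticity of the network gives $h_{\theta(v)}=v^q(\tilde h+O(v))$ uniformly on the cube, with $\tilde h$ continuous and nonzero. The ratio of the two norms then has a positive limit, which contradicts $y(v)\to0$.

Put $\tau=n^{-1/2}$, $r=r_n^{\rm MC}=\tau^3/(\varepsilon+\tau)$, $\nu=r/(\varepsilon+\tau)$ and $g=\partial_j\mathcal L(\theta)$. Since $\varsigma\le C\tau$, Lemma 3.4 gives
$$\operatorname{sgn}(g)V_j\ge\frac{c|g|}{\varepsilon+\tau+|g|}-C\nu.$$
This also holds if $\xi=0$, because then $V_j=g/(\varepsilon+|g|)$.

Let $C_1=2(C+1)/c$, and take $n$ so large that $C_1\tau^2\le\tau$. The right side above is at least $\nu$ when $|g|\ge C_1r$, and it is always at least $-C\nu$. Therefore
$$\nabla\mathcal L\cdot V\ge\nu\big(|\nabla\mathcal L|-Cr_n^{\rm MC}\big)\quad\text{on }\Theta_R.\tag{3.12}$$
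Lemma 2.2(i) completes the proof. $\square$

### 3.3. Comparison of the generalization errors

**Theorem 3.3.** *Under Framework 2.1, let $\theta^*$ be a nondegenerate minimizer, let $B$ be a ball on which (2.2) holds, and let $\theta^0\in B_0$. There are $c,C,n_0>0$ such that the following hold for all $n=2^m\ge n_0$ and all $\varepsilon>0$. For either sampling method, $\mathbb P(\Omega(B))\ge1-C_{n,\varepsilon}\gamma$. Almost surely on $\Omega(B)$:*

*(i) for RQMC batches,*
$$c\,(r_n^{\rm RQMC})^2\le\liminf_{N\to\infty}\langle\mathcal E\rangle_N\le\limsup_{k\to\infty}\mathcal E(\theta^k)\le C(r_n^{\rm RQMC})^2;$$

*(ii) for MC batches,*
$$\limsup_{k\to\infty}\mathcal E(\theta^k)\le C(r_n^{\rm MC})^2\le Cn^{-2}.$$

*In particular, if $\varepsilon\le1/n$ and both runs stay in $B$, the RQMC floor is at least $c(ns_n)^2$ times the MC floor.*

**Proof.** Let $r$ be the rate of the sampling method in use. By (2.2), together with (3.9) or (3.12), we have $\nabla\mathcal L\cdot V>0$ on $\{\theta\in B:\mathcal E\ge Cr^2\}$. For large $n$ we have $Cr^2\le h_B/4$, uniformly in $\varepsilon$. Lemma 2.2(ii) gives the probability bound and both upper bounds.

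The lower bound follows from Theorem 3.1, since $\langle\mathcal E\rangle_N\ge c\langle|\nabla\mathcal L|\rangle_N^2$ by (2.2) and Jensen's inequality. Finally, $\varepsilon\le1/n\le s_n$ implies $r_n^{\rm RQMC}\ge s_n/2$. $\square$

**Remark 3.1.** The condition $\varepsilon\le1/n$ describes the usual regime: the default in [9] is $\varepsilon=10^{-8}$, and the batches in [21] have $n\le2^{18}$. We do not estimate $n_0$, however. If $\varepsilon$ is fixed and $n\to\infty$, then $r_n^{\rm RQMC}=o(r_n^{\rm MC})$, and Theorem 3.3 gives no advantage for MC. Theorem 4.2 shows that MC can win in that regime too.

## 4. Examples

We now exhibit problems with nondegenerate minimizers. One neuron suffices:
$$f_\theta(x)=\theta_1+\theta_2\,\rho(\theta_3+w\cdot x),\qquad\theta=(\theta_1,\theta_2,\theta_3,w)\in\mathbb R^{3+d}.\tag{4.1}$$
Put $\theta^\circ=(0,1,0,e_d)$, so that $f_{\theta^\circ}(x)=\rho(x_d)$. Norms of functions refer to the law of $X$.

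**Lemma 4.1.** *On $\Theta_2$ we have $\|f_\theta-f_{\theta^\circ}\|_{L^2}^2\ge c|\theta-\theta^\circ|^2$. If $\|u(T,\cdot)-f_{\theta^\circ}\|_{L^2}$ is small enough, then $\mathcal L$ has a unique minimizer on $\Theta_2$, and it is nondegenerate.*

**Proof.** Suppose that $f_\theta=f_{\theta^\circ}$ on the cube, and hence on $\mathbb R^d$. Then $\theta_2\ne0$ and $w=w_de_d\ne0$. The poles of $\rho$ are simple and lie exactly at the odd multiples of $i\pi$. Comparing poles gives $\theta_3=0$ and $|w_d|=1$. Letting $x_d\to-\infty$ gives $w_d=1$ and $\theta_1=0$. Thus $\theta=\theta^\circ$.

The parameter derivatives at $\theta^\circ$ are $1$, $\rho(x_d)$, $\rho'(x_d)$ and $x_i\rho'(x_d)$. In a linear relation between them, the affine factor of $\rho'(x_d)$ can depend only on $x_d$. It must vanish at every double pole of $\rho'$, so it is zero. Hence the derivatives are linearly independent, and the first claim follows by compactness.

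Up to a constant, $\mathcal L(\theta)$ differs from $\|f_\theta-f_{\theta^\circ}\|_{L^2}^2$ by a function whose $C^2(\Theta_2)$ norm is $O(\|u(T,\cdot)-f_{\theta^\circ}\|_{L^2})$. This gives the second claim. $\square$

### 4.1. Heat equation

Consider $\partial_tu=\Delta u$ with $[a,b]=[0,1]$, $T=1$ and $\bar\sigma=\sqrt2I_d$. The test problem $\varphi(x)=|x|^2$ of [21] satisfies (H) with $s_n=1/n$. Theorems 3.1 and 3.2 apply to it for every swish architecture. For $\varepsilon\le1/n$ and trajectories that stay in $\Theta_R$, the time-averaged gradient has exact order $1/n$ for RQMC and is $O(1/n)$ for MC. So RQMC gains nothing in order. For $\varphi(x)=|x|^4$, its order becomes $(\log n)/n$.

The next theorem gives the corresponding separation for the generalization error.

**Theorem 4.1.** *For every $d\ge1$ and every sufficiently large even $p$, there is a polynomial $\varphi$ of degree $p$ with the following properties. The heat equation above satisfies (H), and the network (4.1) has a unique minimizer on $\Theta_2$, which is nondegenerate. In the setting of Theorem 3.3 with $\varepsilon\le1/n$, the floor of the generalization error has exact order $n^{-2}(\log n)^{p-2}$ for RQMC and is $O(n^{-2})$ for MC.*

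**Proof.** Choose a polynomial $u_0$ close to $\rho(x_d)$ on the cube. Let $p>\deg u_0$ be even, and put $u_1=u_0+\delta\sum_ix_i^p$ with small $\delta>0$. The series $\varphi=\sum_k(-\Delta)^ku_1/k!$ terminates, and its leading form is $\delta\sum_ix_i^p$. The solution with this initial function satisfies $u(1,\cdot)=u_1$. Apply Lemma 4.1 and Theorem 3.3. $\square$

In the next example the gradient noise is symmetric under MC. The symmetry involves a reflection of $Z$ in an oblique line, which scrambled nets do not respect. Let $d=3$, $[a,b]=[-1,1]$, $T=1$, and
$$\bar\sigma=\begin{pmatrix}\cos\frac\pi8&-\sin\frac\pi8&0\\ \sin\frac\pi8&\cos\frac\pi8&0\\0&0&0\end{pmatrix},\qquad\varphi(x)=\rho(x_3)+\delta\,\Pi(x_1,x_2),\tag{4.2}$$
where
$$\Pi(x_1,x_2)=\operatorname{Im}(x_1+ix_2)^4=4x_1x_2(x_1^2-x_2^2).$$
The PDE is $\partial_tu=\frac12(\partial_{x_1}^2+\partial_{x_2}^2)u$, a planar heat equation with parameter $x_3$.

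**Theorem 4.2.** *Fix a sufficiently small $\delta>0$ in (4.2), and use the network (4.1) with $R=2$. Then $\theta^\circ$ is the unique minimizer of $\mathcal L$ on $\Theta_2$, and it is nondegenerate. For all admissible $\beta_1,\beta_2$, there are a ball $B$ centered at $\theta^\circ$ and a number $n_0$ such that the following hold for all $n=2^m\ge n_0$, all $\varepsilon>0$ and all $\theta^0\in B_0$. For either sampling method, $\mathbb P(\Omega(B))\ge1-C_{n,\varepsilon}\gamma$. Almost surely on $\Omega(B)$:*

*(i) for MC batches, $\theta^k\to\theta^\circ$, so the generalization error tends to zero;*

*(ii) for RQMC batches, both $\liminf_N\langle\mathcal E\rangle_N$ and $\limsup_k\mathcal E(\theta^k)$ are positive and have exact order*
$$\Big(\frac{(\log n)^2}{n(\log n+\varepsilon n)}\Big)^2 .$$

**Proof.** The polynomial $\Pi$ is harmonic, so $u(1,\cdot)=\varphi$. It is also odd in each variable. Hence
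$$\mathcal L(\theta)-\mathcal L(\theta^\circ)=\|f_\theta-f_{\theta^\circ}\|_{L^2}^2-2\delta\,\mathbb E[f_\theta(X)\Pi(X_1,X_2)].$$
The last expectation vanishes when $w_1=0$ or $w_2=0$, so it is $O(|w_1w_2|)$ on $\Theta_2$. For small $\delta$, Lemma 4.1 gives $\mathcal L(\theta)-\mathcal L(\theta^\circ)\ge c|\theta-\theta^\circ|^2$. This proves the first claim.

Condition (H) holds with $p=4$ and $\varphi^\circ=\rho(x_3)$, because the numbers $\varphi_4(\bar\sigma e_i)$ are $\delta,\delta,0$. Theorem 3.3 gives (ii) and the probability bound.

For (i), let $(\zeta_1,\zeta_2)$ be the first two coordinates of $\bar\sigma Z$. They are independent standard normal variables. At $\theta^\circ$, the $j$-th gradient coordinate of one sample is
$$\xi_j=-2\delta\,\partial_{\theta_j}f_{\theta^\circ}(X)\,\Pi(X_1+\zeta_1,X_2+\zeta_2).$$
Each $\partial_{\theta_j}f_{\theta^\circ}$ is independent of $x_i$ for some $i\in\{1,2\}$. Changing the signs of $X_i$ and $\zeta_i$ shows that $\xi_j$ is symmetric. Its variance is positive.

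For $\theta\in B$, put $g_j=\partial_j\mathcal L(\theta)$, $\tau=n^{-1/2}$ and $\tilde G_j=g_j+G_j(\theta^\circ,\omega)$. The symmetric case of Lemma 3.4 gives
$$g_j\mathcal A_\varepsilon(\tilde G_j)\ge cg_j^2/(\varepsilon+\tau+|g_j|).$$
The difference $G_j(\theta,\omega)-\tilde G_j$ is centered and has variance at most $C\tau^2|\theta-\theta^\circ|^2$. Lemma 2.1(i), the last assertion of Lemma 3.4 and the Cauchy–Schwarz inequality yield
$$|V_j(\theta)-\mathcal A_\varepsilon(\tilde G_j)|\le C\tau|\theta-\theta^\circ|/(\varepsilon+\tau).$$
Using (2.2) and summing over $j$, we obtain
$$\nabla\mathcal L\cdot V\ge\frac{|\nabla\mathcal L|^2}{\varepsilon+\tau+|\nabla\mathcal L|}\big(c-C\tau-C|\nabla\mathcal L|\big).$$
Shrink $B$ and enlarge $n_0$, independently of $\varepsilon$, so that the last factor is positive. Then Lemma 2.2(ii) applies for every small $h>0$, and $\mathcal E(\theta^k)\to0$. $\square$

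### 4.2. Black–Scholes model

**Theorem 4.3.** *Fix $\bar\mu\in\mathbb R$, $\bar\sigma,T>0$ and the parameters $t,\beta_1,\beta_2$. There are a polynomial $\varphi$, an interval $[a,a+1]$ and a bound $R$ such that (BS) holds and the network (4.1) has a nondegenerate local minimizer. In the setting of Theorem 3.3 with $\varepsilon\le1/n$, the MC floor is $O(n^{-2})$, while the RQMC floor has exact order*
$$\frac{e^{2\kappa\sqrt{2\log n}}}{n^2\log n}.$$

**Proof.** By Lemma 4.1, there is a polynomial target $u_1$ on $[0,1]$, of some degree $p\geq1$ and with positive leading coefficient, for which the risk has a nondegenerate minimizer. This fixes $\kappa$ and $\delta_0$.

Take $a\ge1/\delta_0$ and the target $u_1(x-a)$ on $[a,a+1]$. The linear change of parameters $\theta_3\mapsto\theta_3-wa$ gives a nondegenerate local minimizer for this target. It lies in the interior of $\Theta_R$ for large $R$.

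The Black–Scholes semigroup multiplies each monomial by a positive number. Therefore $u_1(x-a)=u(T,x)$ for a polynomial $\varphi$ of degree $p$ with positive leading coefficient. Theorem 3.3 applies. $\square$

## 5. Conclusion

The advantage of RQMC in the ERM bounds of [21] cannot be extended to the long-run error of Adam. Under Assumption 2.1 we determined the order of the RQMC error floor near a nondegenerate minimizer, uniformly in $\varepsilon$. For $\varepsilon\le1/n$ it can exceed the MC floor by an unbounded factor. In the example of Theorem 4.2, for every $\varepsilon>0$, MC finds the best network and RQMC does not. A variance bound alone is therefore not enough to rank sampling methods for Adam.

The comparison is made after the number of steps has gone to infinity. With a finite budget the smaller variance of RQMC may well dominate, and we have not located the crossover. Weight decay and batch normalization change the vector field and are not covered. It also remains open whether the restriction on $b/a$ in (BS) can be removed.

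## Appendix A. Asymmetry of tail sums

We prove Lemma 3.2. The proof uses Stein kernels [20] and monotonicity of conditional means for log-concave laws, in the spirit of Efron [7]. We also use that log-concavity is preserved under convolution and weak limits [19].

In (3.1), $H_1$ is standard exponential. For $k\ge2$, $H_k$ has density $ke^{-y}$ on $(0,l_k)$, where $l_k=\log(k/(k-1))$. All these densities are log-concave. From $\log x\le\sqrt x-1/\sqrt x$ for $x\ge1$, we get
$$\sum_{k\ge2}l_k^2\le\sum_{k\ge2}\frac1{k(k-1)}=1.\tag{A.1}$$
Write $S=\sum_ic_i\sum_k(H_{ik}-\mathbb EH_{ik})$. Let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P$ is proportional to $e^{-\lambda S^2}$. We must show that $\mathbb E_{\mathbb Q}S<0$.

*Step 1: reduction to a covariance.* Put
$$\psi_1(y)=y,\qquad\psi_k(y)=y-l_k\frac{e^y-1}{e^{l_k}-1}\quad(k\ge2).$$
Then $(\psi_k(y)e^{-y})'=(\mathbb EH_k-y)e^{-y}$, and $\psi_k(y)e^{-y}$ vanishes at both ends of the support of $H_k$. Integration by parts gives
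$$\mathbb E[(H_k-\mathbb EH_k)F(H_k)]=\mathbb E[\psi_k(H_k)F'(H_k)]$$
for bounded $F$ with bounded derivative.

For $k\ge2$, the function $\psi_k$ is concave, and
$$0\le\psi_k\le l_k^2/8\quad\text{on }[0,l_k].\tag{A.2}$$
Indeed, with $q=(e^y-1)/(e^{l_k}-1)$ we have $\psi_k(y)=\log(1-q+qe^{l_k})-ql_k$, so the upper bound is Hoeffding's lemma.

Put $\Gamma=\sum_ic_i^2\sum_k\psi_k(H_{ik})\ge0$. Summing the integration-by-parts identities gives $\mathbb E[SF(S)]=\mathbb E[\Gamma F'(S)]$. For $F(y)=e^{-\lambda y^2}$ this becomes
$$(1+2\lambda\mathbb E_{\mathbb Q}\Gamma)\,\mathbb E_{\mathbb Q}S=-2\lambda\operatorname{Cov}_{\mathbb Q}(\Gamma,S).$$
It is therefore enough to prove, for each $i$, that
$$\sum_{k\ge1}\operatorname{Cov}_{\mathbb Q}(\psi_k(H_{ik}),S)>0.\tag{A.3}$$
Fix $i$. Rescale $S$ and $\lambda$ so that $c_i=1$, and write $H_k=H_{ik}$.

*Step 2: monotonicity.* Let $H$ be $H_1$, or $H_1+H_k$ for some $k\ge2$. The variable $S-H$ is log-concave and independent of $H$ under $\mathbb P$. Hence
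$$J(y)=\mathbb Ee^{-\lambda(y+S-H)^2}$$
is log-concave, and
$$\mathbb E_{\mathbb Q}[S\mid H=y]=-\frac{J'(y)}{2\lambda J(y)}$$
is nondecreasing. It is in fact strictly increasing, because $J$ is analytic and integrable and so cannot be exponential on an interval. In particular,
$$D:=\operatorname{Cov}_{\mathbb Q}(H_1,S)>0.$$

*Step 3: the bound $\mathbb E_{\mathbb Q}H_1\ge1/2$.* Let
$$\Lambda(y)=\mathbb Ee^{-\lambda(S+y)^2}\big/\mathbb Ee^{-\lambda S^2}.$$
This function is log-concave and $\Lambda(0)=1$. Since $\mathbb ES=0$, we have $\int_{\mathbb R}y\Lambda(y)dy=0$.

Take $J$ as in Step 2 for $H=H_1$. Then $e^{-y}\Lambda(y)$ is proportional to $\int_y^\infty e^{-x}J(x)dx$. It is thus nonincreasing on $\mathbb R$, and it equals $\mathbb Q(H_1>y)$ for $y\ge0$. It follows that $\Lambda(-y)\ge e^{-y}$ for $y\ge0$, and so
$$\int_0^\infty y\big(\Lambda(y)-e^{-y}\big)dy=\int_0^\infty y\big(\Lambda(-y)-e^{-y}\big)dy\ge0.\tag{A.4}$$

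The function $\log\Lambda(y)+y$ is concave and vanishes at $0$. Hence, for some $y_1\in[0,\infty]$, the difference $\Lambda(y)-e^{-y}$ is nonnegative on $(0,y_1)$ and negative on $(y_1,\infty)$. By (A.4), $y_1>0$. Since $e^{-y}/y$ is decreasing,
$$\int_0^\infty e^{-y}\big(\Lambda(y)-e^{-y}\big)dy\ge\frac{e^{-y_1}}{y_1}\int_0^\infty y\big(\Lambda(y)-e^{-y}\big)dy\ge0,$$
where the factor is read as zero if $y_1=\infty$. Therefore $\mathbb E_{\mathbb Q}H_1=\int_0^\infty e^{-y}\Lambda(y)dy\ge1/2$.

*Step 4: the first term of (A.3) dominates.* Fix $k\ge2$, and put $l=l_k$ and $H=H_1+H_k$. Define
$$\chi(y)=\operatorname{Cov}_{\mathbb Q}(\mathbf 1\{H>y\},S)=\mathbb Q(H>y)\big(\mathbb E_{\mathbb Q}[S\mid H>y]-\mathbb E_{\mathbb Q}S\big).$$
By Step 2, the last factor is nonnegative and nondecreasing. Thus
$$\chi(y)\ge\chi(y_0)\,\mathbb Q(H>y)\ge0\qquad(y\ge y_0\ge0).$$
For Lipschitz $F$, we have $\operatorname{Cov}_{\mathbb Q}(F(H),S)=\int_0^\infty F'(y)\chi(y)dy$.

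The joint density of $(H_1,H_k)$ under $\mathbb P$ is proportional to $e^{-H}$, and $S$ depends on this pair only through $H$. So under $\mathbb Q$, given $(H,S)$, the variable $H_k$ is uniform on $(0,\min(H,l))$. The conditional means of $H_1$ and $\psi_k(H_k)$ are therefore $F_1(H)$ and $F_2(H)$, where
$$F_1(y)=y-\tfrac12\min(y,l),\qquad F_2(y)=\int_0^1\psi_k\big(v\min(y,l)\big)dv.$$
For $0\le y_0\le l\le\log2$, Step 3 gives
$$D=\int_0^\infty F_1'\chi\ge\chi(y_0)\int_{y_0}^\infty F_1'(y)\mathbb Q(H>y)dy\ge\chi(y_0)\big(\mathbb E_{\mathbb Q}H_1-F_1(y_0)\big)\ge\chi(y_0)\frac{1-\log2}2.$$

The function $F_2$ is concave on $[0,l]$ and constant afterwards. By (A.2), its total decrease is at most $l^2/8$. Hence
$$\operatorname{Cov}_{\mathbb Q}(\psi_k(H_k),S)=\int_0^lF_2'\chi\ge-\frac{l^2}8\sup_{[0,l]}\chi\ge-\frac{l_k^2\,D}{4(1-\log2)}.$$
By (A.1), the sum in (A.3) is at least
$$D\Big(1-\frac1{4(1-\log2)}\Big).$$
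This is positive because $4(1-\log2)>1.2$. $\square$

## Appendix B. Averaging along Adam trajectories

We prove Lemma 2.2. In this appendix, constants may depend on $n$, $\varepsilon$, $\alpha$ and $\Psi$, but not on $\gamma$.

Replace $G(\theta,\omega)$ by $G(\pi\theta,\omega)$, where $\pi$ is the projection onto $\Theta_R$. This changes nothing before the first exit from $\Theta_R$. Now $G(\cdot,\omega)$ is bounded and Lipschitz, with a constant that is integrable in $\omega$. By Lemma 2.1(i), $V$ is bounded and Lipschitz. After a cutoff outside $\Theta_R$, we may assume that $\Psi$ has compact support.

Define $\Xi_N$ by
$$\Psi(\theta^N)=\Psi(\theta^0)-\sum_{k=1}^N\gamma_k(\nabla\Psi\cdot V)(\theta^{k-1})+\Xi_N.\tag{B.1}$$
We claim that
$$\Xi_N\text{ converges almost surely},\qquad\mathbb E\sup_N|\Xi_N|\le C\gamma.\tag{B.2}$$

Put $q=\sqrt{\beta_2}$ and $x^k=(G^k,\dots,G^1,0,\dots)$. In each parameter coordinate,
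$$(\theta^{k-1}-\theta^k)/\gamma_k=A_\varepsilon(x^k)+O(q^k).$$
Thus $|\theta^k-\theta^{k-1}|\le C\gamma_k$. The second-order Taylor remainders of $\Psi$ and the steps with $k<2^8$ contribute at most $C\gamma$ to $\Xi$, in total absolute value.

For $2^r\le k<2^{r+1}$ with $r\ge8$, let $L=r^2\le k/2$. Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_k$. Put $\bar\theta=\theta^{k-L}$ and
$$\bar x^k=\big(G(\bar\theta,\omega_k),\dots,G(\bar\theta,\omega_{k-L+1}),0,\dots\big).$$
Between times $k-L$ and $k$, the iterates move by at most $Cr^22^{-\alpha r}$. Since $\|x\|\le\sum_iq^i|x_i|$,
$$\mathbb E\|x^k-\bar x^k\|\le C(r^22^{-\alpha r}+q^{r^2}),\qquad\mathbb E[A_\varepsilon(\bar x^k)\mid\mathcal F_{k-L}]=V(\bar\theta)+O(q^{r^2}).$$
So the first-order part of $\Xi_k-\Xi_{k-1}$ equals $-\gamma_k(\zeta_k+\zeta_k')$, where
$$\zeta_k=\nabla\Psi(\bar\theta)\cdot\big(A_\varepsilon(\bar x^k)-\mathbb E[A_\varepsilon(\bar x^k)\mid\mathcal F_{k-L}]\big),\qquad\mathbb E|\zeta'_k|\le C(r^22^{-\alpha r}+q^{r^2}).$$

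Along each residue class modulo $L$, the $\zeta_k$ are bounded martingale differences. By Doob's inequality, the largest absolute partial sum of $\gamma_k(\zeta_k+\zeta_k')$ within the block has expectation at most
$$C\gamma\big(r^22^{(1/2-\alpha)r}+r^22^{(1-2\alpha)r}+2^rq^{r^2}\big).$$
This is summable in $r$, which proves (B.2).

Part (i) of the lemma follows on dividing (B.1) by $\sum_{k\le N}\gamma_k$.

For (ii), take $\Psi=\mathcal E$ on $\Theta_R$. Suppose the first exit from $B$ occurs at time $N$. Then $\mathcal E(\theta^{N-1})\ge h_B-C\gamma$. On the other hand, apply (B.1) from the last time before $N$ at which $\mathcal E\le h_B/4$. This gives
$$\mathcal E(\theta^{N-1})\le h_B/4+C\gamma+2\sup_k|\Xi_k|.$$
For small $\gamma$, an exit therefore forces $\sup_k|\Xi_k|\ge h_B/4$. By (B.2), this has probability at most $C\gamma$. For larger $\gamma$ the probability bound is trivial after enlarging $C$.

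By continuity, $\nabla\mathcal L\cdot V$ has a positive minimum on $\{\theta\in B:\mathcal E\ge h\}$. Hence (B.1) and (B.2) show that $\mathcal E(\theta^k)<h$ infinitely often, almost surely on $\Omega(B)$. Let $l(k)\le k$ be the last such time. Then $l(k)\to\infty$, and
$$\mathcal E(\theta^k)\le h+C\gamma_{l(k)+1}+|\Xi_k-\Xi_{l(k)}|.$$
The right side tends to $h$. $\square$
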